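# Last-iterate Separation between Extra-gradient and All Smooth Finite-Memory Learning Rules in Periodic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In periodic zero-sum games with a common equilibrium, extra-gradient multiplicative weights converges in the last iterate, whereas optimistic multiplicative weights can diverge (Feng et al., 2024). Extra-gradient queries each payoff matrix twice, which a player of a repeated game cannot do. It has remained open whether a better online rule closes the gap.

We prove that the obstruction is shared by all smooth rules with finite-dimensional memory. If two such rules learn a fully mixed equilibrium of a game $A$, stably and robustly to small changes of $A$, then this equilibrium is exponentially unstable for them in some periodic game $a_tA$ with $a_t>0$.

We then determine how much memory optimism needs. One prediction formed from the last $k$ payoff vectors gives global convergence for all periods up to $k$, and no such prediction handles period $k+1$. Finally, with unbounded memory, a single no-regret algorithm converges for every period.

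## 1 Introduction

A repeated game gives each player one observation per round: she commits to a strategy and then sees her payoff vector. In a time-independent zero-sum game this suffices for the strategies themselves to converge, as shown for optimistic multiplicative weights (OMWU) by Daskalakis and Panageas (2019) and Wei et al. (2021). Extra-gradient multiplicative weights (Extra-MWU) also converges (Mertikopoulos et al., 2019), but it uses two observations per step. When the game never changes, the two observations can be collected in consecutive rounds, and the methods admit a common analysis (Mokhtari et al., 2020).

Periodic games (Fiez et al., 2021) separate the two methods. Feng et al. (2023), without constraints, and Feng et al. (2024), on the simplex, proved that extra-gradient converges to a common equilibrium of the stage games. They also constructed games of period two in which optimism diverges.

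Their negative results concern particular algorithms, and their positive results need two queries to the same matrix. Other guarantees for time-varying games do not fill this gap. The duality-gap bounds of Zhang et al. (2022) and Anagnostides et al. (2023) involve the variation of the payoff matrices, which grows linearly in a periodic game. Hadiji et al. (2024) handle an unknown period, but only for strongly monotone operators. This leads to our question:

*Is the failure in periodic games a defect of optimism, or is it the price of observing one payoff vector per round?*

**Our contribution.** We answer this question with three results.

- Consider any zero-sum game $A$ with a fully mixed equilibrium, and any smooth rules with finite-dimensional memory that learn it. We show that periodically rescaling $A$ by positive numbers destabilizes these rules. The players may use different rules, any number of auxiliary variables, and periodic schedules. See Theorem 3.1.
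- We find the exact threshold for optimism. A prediction based on the last $k$ payoff vectors can handle all periods up to $k$ simultaneously, and cannot handle period $k+1$. The failure of OMWU at period two is the first level of this hierarchy. See Theorem 3.2.
- We give a no-regret algorithm with unbounded memory that converges in every periodic game with a common equilibrium. It does not know the period, and its regret in self-play is bounded. See Theorem 3.3.

**Technical Comparison.** The divergence proofs of Feng et al. (2023, 2024) compute with a given algorithm in a given game. We have no formula for the algorithm, so we study the semigroup generated by its linearizations. The proof combines three classical ideas:

- the zero-trace argument for uncoupled dynamics (Hart and Mas-Colell, 2003);
- the internal model principle (Francis and Wonham, 1976);
- the reduction to irreducible blocks from the theory of the joint spectral radius (Berger and Wang, 1992; Elsner, 1995).

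Earlier impossibility theorems allowing memory (Toonsi and Shamma, 2023, 2025; Soleymani et al., 2026) concern time-independent games of other classes. The closest is that of Toonsi and Shamma (2023), who destabilize continuous-time higher-order gradient play by rescaling one player's payoffs in a three-player game. Our theorem applies already to Matching Pennies.

The positive results build on optimistic regret bounds (Rakhlin and Sridharan, 2013a,b; Syrgkanis et al., 2015). The new ingredient in Theorem 3.2 is a prediction that is inaccurate but correlates positively with every sequence of short period. Theorem 3.3 combines known tools, namely learning the predictor (Rakhlin and Sridharan, 2013a) and adaptive step sizes (Hsieh et al., 2021).

**Organization.** Section 2 sets up the model and Section 3 states the theorems. Section 4 outlines their proofs, and Section 5 works out two examples. Complete proofs are in the appendices.

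## 2 Preliminaries

### 2.1 Game theory

**Zero-sum game.** Given $A\in\mathbb R^{m\times n}$, player 1 chooses $x\in\Delta_m$ to maximize $x^\top Ay$, and player 2 chooses $y\in\Delta_n$ to minimize it. At $z=(x,y)$ their payoff vectors are
$$(g_1,g_2)=Jz:=(Ay,\,-A^\top x).$$
The duality gap is $\mathrm{Gap}_A(z)=\max_i(Ay)_i-\min_j(A^\top x)_j$. We write $\mathrm{KL}(z,z')$ for the sum of the two players' KL-divergences.

Suppose $A$ has value $0$ and an equilibrium $z^*=(x^*,y^*)$ with all coordinates at least $c>0$. Then $Jz^*=0$, so $\langle x^*,g_1\rangle=\langle y^*,g_2\rangle=0$ at every $z$. Consequently
$$c\|Jz\|_\infty\le \mathrm{Gap}_A(z)\le 2\|Jz\|_\infty. \tag{1}$$
In particular, $aA$ has the same equilibria as $A$ for every $a\neq0$.

**Periodic zero-sum game.** A game of period $T$ is a sequence $(A_t)_{t\ge0}$ with $A_{t+T}=A_t$. A *common equilibrium* is an equilibrium of every $A_t$. When $A_t=a_tA$, we call the numbers $a_t$ the *stakes*.

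The regret of player 1 against $p$ is $\mathrm{Reg}_{1,N}(p)=\sum_{t<N}\langle g_1^t,p-x^t\rangle$, and similarly for player 2. Every common equilibrium satisfies
$$\mathrm{Reg}_{1,N}(x^*)+\mathrm{Reg}_{2,N}(y^*)=\sum_{t<N}\big(\langle x^*,A_ty^t\rangle-\langle x^t,A_ty^*\rangle\big)\ge0. \tag{2}$$
We drop the player index when discussing a single player, and put $g^t=0$ for $t<0$.

### 2.2 Learning dynamics in games

**Smooth rules.** The players move simultaneously, and each sees only her own payoff vector.

**Definition 2.1.** In a pair of *smooth rules*, player $i$ holds a state $s_i^t\in\mathbb R^{d_i}$, plays $\pi_{i,t}(s_i^t)$, observes $g_i^t$, and sets
$$s_i^{t+1}=\varphi_{i,t}(s_i^t,g_i^t).$$
The maps may depend on $t$ with some period $L\ge1$. A *rest state* for $z^*$ is a pair $s^*=(s_1^*,s_2^*)$ at which the players play $z^*$ and $\varphi_{i,t}(s_i^*,0)=s_i^*$, for all $t$. The maps are required to be $C^1$ only near $s_i^*$ and $(s_i^*,0)$.

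We write $\pi_t,\varphi_t$ for the joint maps, and $d=d_1+d_2$. The definition covers OMWU, projected optimistic gradient, momentum methods, and players who take turns. It also covers regularization toward a periodically refreshed anchor, and extra-gradient spread over two rounds.

**Definition 2.2.** Let $A$ have value $0$ and a fully mixed equilibrium $z^*$. The rules *learn $A$* at a rest state $s^*$ for $z^*$ if the following hold.

- **(L1)** The state $s^*$ is Lyapunov stable in the time-independent game $A$.
- **(L2)** There is a sequence $\varepsilon_t\to0$ such that, in every time-independent game $A'$ near $A$, the play started from $s^*$ satisfies $\mathrm{Gap}_{A'}(z^t)\le\varepsilon_t\|A'-A\|$.

These conditions follow from the usual spectral certificate of last-iterate convergence, such as the one established for OMWU by Daskalakis and Panageas (2019). Suppose the Jacobian of the $L$-round map at $s^*$ has spectral radius below one, and the gap of the play from $s^*$ tends to zero in nearby games. For $A'$ near $A$, the $L$-round map is then a uniform local contraction. Its fixed point lies within $O(\|A'-A\|)$ of $s^*$, and the gap vanishes along the orbit of that fixed point. This gives (L1), and (L2) with geometric $\varepsilon_t$.

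**OMWU with recall $k$.** From a fully mixed $x^0$, the player uses
$$x^t\propto x^0\exp\Big(\eta\sum_{s<t}g^s+\eta h^t\Big),\qquad h^t=P(g^{t-1},\dots,g^{t-k}), \tag{3}$$
where the product is coordinatewise. The *predictor* $P$ is any function with $P(0,\dots,0)=0$. Ordinary OMWU has $k=1$ and $h^t=g^{t-1}$.

**Optimistic gradient with a learned lag.** Let $\mathrm{Proj}$ be the Euclidean projection onto the simplex. From any $\hat x^0$ in the simplex, the player uses
$$x^t=\mathrm{Proj}(\hat x^t+\eta_th^t),\qquad \hat x^{t+1}=\mathrm{Proj}(\hat x^t+\eta_tg^t). \tag{4}$$
The step size is $\eta_t=(4+V_t)^{-1/2}$, where $V_t=\sum_{s<t}\|g^s-h^s\|_2^2$. The prediction is the average
$$h^t=\sum_{j\ge1}\lambda_{t,j}\,g^{t-j},\qquad \lambda_{t,j}\propto\frac1{j(j+1)}\exp\Big(-\frac18\sum_{s<t}\|g^s-g^{s-j}\|_2^2\Big).$$
All lags $j>t$ have the same exponential factor, so round $t$ costs $O(t)$ vector operations.

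### 2.3 Results from dynamical systems

We use two standard facts, both proved in Appendix A.1. The first does not require invertibility.

**Proposition 2.3.** Let $\Phi$ be a $C^1$ map near $0\in\mathbb R^d$ with $\Phi(0)=0$. Let $E^u$ be the invariant subspace of $D\Phi(0)$ for the eigenvalues of modulus greater than one, and suppose $E^u\ne0$.

1. There is a ball around $0$ such that the points whose orbits stay in it form a null set.
2. Let $\Psi$ be a $C^1$ map with $\Psi(0)=0$ and $D\Psi(0)$ injective on $E^u$. Then there is $\varepsilon>0$ such that every neighbourhood of $0$ contains a nonempty open set of points $s$ with $\|\Psi(\Phi^j(s))\|\ge\varepsilon$ for some $j$.

**Proposition 2.4** (see Radjavi and Rosenthal, 2000). Let a matrix semigroup containing $I$ act irreducibly on a finite-dimensional complex space. If all its elements have spectral radius at most one, then they are all nonexpansive in a common norm.

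## 3 Main Results

Our first theorem shows that learning a game and tolerating periodic stakes are incompatible for smooth rules.

**Theorem 3.1.** Let $A\ne0$ have value $0$ and a fully mixed equilibrium. Suppose a pair of smooth rules learns $A$ at $s^*$. Then there are periodic stakes $a_t\in(0,1]$ such that the following hold in the game $A_t=a_tA$.

1. The Jacobian of the period map at $s^*$ has an eigenvalue of modulus greater than one.
2. There is $\varepsilon>0$ such that every neighbourhood of $s^*$ contains a nonempty open set of initial states from which $\mathrm{Gap}_A(z^t)\ge\varepsilon$ for some $t$.
3. Almost every trajectory leaves a fixed neighbourhood of $s^*$. If each round's joint update pulls null sets back to null sets, then $s^t\not\to s^*$ for almost every initial state.

The same conclusions hold for some periodic stakes $a_t\in\{-1,1\}$.

Suppose moreover that $L=1$ and that $D=D_s\varphi_0(s^*,0)$ satisfies $D^{k+1}=D^k$. Then the stakes $(1,\kappa,\dots,\kappa)$ of period $k+1$ work for every sufficiently small $\kappa>0$.

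With positive stakes, all stage games have the same best responses. If the equilibrium of $A$ is unique, Extra-MWU converges to it in every one of these games, under the single condition $\eta\|A\|<1$ (Feng et al., 2024, Theorem 3.2). So the known separation from OMWU extends to every smooth rule that learns $A$.

For rules whose state is a continuous function of recent strategies and payoff vectors, convergence of play to $z^*$ forces $s^t\to s^*$. Item 3 is then a statement about the strategies themselves. The condition $D^{k+1}=D^k$ says that, to first order, the state stops changing after $k$ rounds with zero payoffs. The next theorem shows that the period $k+1$ is the exact threshold for optimism.

**Theorem 3.2.** Fix $k\ge1$.

1. There are $c_1,\dots,c_k\in\mathbb R$ and $\eta_k>0$, depending only on $k$, with the following property. Consider any game of period at most $k$, with entries in $[-1,1]$ and a fully mixed common equilibrium. Let both players use (3) with $h^t=\sum_jc_jg^{t-j}$ and $0<\eta\le\eta_k$. Then, from every fully mixed initial condition, $z^t$ converges to a common equilibrium and both regrets are bounded above.
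2. There is a $2\times2$ game of period $k+1$ with a unique common equilibrium $z^*$, which is fully mixed, in which every choice of recall-$k$ predictors fails. For every $\eta>0$ and every fully mixed $z^0\ne z^*$,
$$\lim_{j\to\infty}\mathrm{KL}\big(z^*,z^{j(k+1)}\big)=+\infty.$$

Recall $k$ is much less than accurate prediction requires. Copying the payoff from a common multiple of all periods up to $k$ needs recall $\mathrm{lcm}(1,\dots,k)$, which is exponential in $k$. Any linear predictor that is exact on all these periods needs recall $\Omega(k^2)$, because $1-\sum_jc_j\zeta^j$ must vanish at every root of unity of order at most $k$.

With unbounded memory, one algorithm handles all periods.

**Theorem 3.3.** Against arbitrary payoff vectors with $\|g^t\|_2\le1$, algorithm (4) has regret at most $6\sqrt{N+1}$ after $N$ rounds.

Suppose both players use it in a game of period $T$ with $\|A_t\|_2\le1$ and a common equilibrium, not necessarily unique or fully mixed. Then $z^t$ converges to a common equilibrium, each regret is at most $39T^2$ at all times, and
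$$\sum_{t\ge0}\mathrm{Gap}_{A_t}(z^t)^2=O(T^4)$$
with an absolute constant.

## 4 Outline of the Proof

### 4.1 Proof of Theorem 3.1

A rule that finds an unknown equilibrium must retain a lasting effect of some observations. Within one round, however, a player's observation depends only on her opponent's state. The lasting effect of an isolated round therefore has trace zero, and a nonzero effect of trace zero cannot be nonexpansive. The work lies in making this precise when the memory rotates, has Jordan blocks, or contains hidden variables.

**The linear model.** Let $Z=Z_1\oplus Z_2$ be the tangent space of $\Delta_m\times\Delta_n$. Since $A\ne0$ and $Jz^*=0$, the map $J$ is nonzero on $Z$.

We add to the state a constant variable $\delta\in Z$, which represents a displacement of the equilibrium. On $\mathcal V=\mathbb R^d\times Z$, with all derivatives taken at the rest state, define
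$$F_t(\xi,\delta)=(D_s\varphi_t\,\xi,\ \delta),\qquad B_tg=(D_g\varphi_t\,g,\ 0),\qquad C_t(\xi,\delta)=D\pi_t\,\xi+\delta\in Z.$$
Consider the system
$$v_{t+1}=F_tv_t+a_tB_tJC_tv_t,\qquad\text{with outputs } JC_tv_t. \tag{5}$$
On $\mathbb R^d\times\{0\}$ this is the linearization of play in the game $a_tA$. The map $E\delta=(0,\delta)$ satisfies $F_tE=E$ and $C_tE=I$.

The space splits as $\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_i=\mathbb R^{d_i}\times Z_i$. The maps $F_t,B_t,C_t$ act on each player separately, while $J$ exchanges the players.

For $a\in\mathbb R^L$, let $M(a)$ be the map $v_0\mapsto v_L$, and put $F=M(0)$. Define
$$O_t=JC_tF_{t-1}\cdots F_0\quad(t\ge0),\qquad H_t=F_{L-1}\cdots F_{t+1}B_t\quad(0\le t<L).$$
If only round $t$ has a nonzero stake, and that stake is $1$, we get $M(e_t)=F+H_tO_t$.

The subspace $\mathcal U=\bigcap_{t\ge0}\ker O_t$ never affects payoffs. We pass to the complexification $\bar{\mathcal V}$ of $\mathcal V/\mathcal U$. Let $\Pi$ be the spectral projection of $F$ on $\bar{\mathcal V}$ for the eigenvalue $1$, and put
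$$K_t=\Pi H_tO_t\Pi\qquad(0\le t<L).$$
This is the lasting effect of round $t$. Call the system *inert* if the maps $(F-I)\Pi,K_0,\dots,K_{L-1}$ are strictly upper triangular in a common basis of $\bar{\mathcal V}$.

**Proposition 4.1.** If (L2) holds, the system is not inert.

**Proposition 4.2.** Let $\Lambda=\{0,1\}$ or $\Lambda=\{-1,1\}$. If every finite product of the maps $M(a)$, $a\in\Lambda^L$, has spectral radius at most one on $\bar{\mathcal V}$, then the system is inert.

Together these propositions give an unstable finite product. Repeating its stakes gives the periodic game, and Proposition 2.3 transfers the instability to the nonlinear dynamics.

### 4.2 Proof of Theorem 3.2

Associate with a linear predictor the function $R(\omega)=\sum_{j=1}^kc_j\cos j\omega$. To second order in $\eta$, a payoff component of frequency $\omega$ changes the KL-divergence in proportion to $\frac12-R(\omega)$.

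A second query supplies the current payoff, which corresponds to $R\equiv1$. A prediction from the past has no constant term, so $R$ has mean zero and some frequencies are amplified. This resembles Bode's sensitivity integral (Bode, 1945). We move the amplified frequencies to an arc that short periods do not reach.

**Proposition 4.3.** For every $k$ there are $c_1,\dots,c_k$ such that $R(2\pi j/T)\ge1$ for all $1\le T\le k$ and all integers $j$.

To use this globally, we measure payoffs by their variance. Let $\hat x^t\propto x^0\exp(\eta\sum_{s<t}g^s)$ and $U_N=\sum_{t<N}\mathrm{Var}_{\hat x^t}(g^t)$.

**Proposition 4.4.** Use these coefficients in (3). There are constants $\Gamma,C,\eta'>0$, depending only on $k$, with the following property. For all $\eta\le\eta'$, all $T\le k$, all strategies $p$, and all payoff sequences with $\|g^t\|_\infty\le1$,
$$\eta\,\mathrm{Reg}_N(p)+\mathrm{KL}(p,\hat x^N)\le \mathrm{KL}(p,x^0)-\frac{\eta^2}3U_N+2\Gamma\eta^2\Big(T+\sum_{T\le t<N}\|g^t-g^{t-T}\|_\infty^2\Big), \tag{6}$$
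$$\sum_{T\le t<N}\|x^t-x^{t-T}\|_1^2\le C\eta^2U_N. \tag{7}$$

In a game of period $T$, the bound (7) for one player controls the last sum in (6) for the other. The negative terms then dominate, which yields convergence. For the lower bound, $k$ idle rounds erase every prediction and leave plain multiplicative weights.

### 4.3 Proof of Theorem 3.3

The learned predictor has squared error within $O(\log(T+1))$ of the predictor $g^{t-T}$. The error of $g^{t-T}$ is controlled by the opponent's movement. By (2), the total squared movement is at most a constant times the square root of the prediction error. These estimates together bound the error independently of time.

## 5 Examples

### 5.1 Extra-gradient played online

Let $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, and use the coordinates $u=\frac12\ln(x_1/x_2)$ and $v=\frac12\ln(y_1/y_2)$. A multiplicative weights step in the game $aA$ is
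$$(u,v)\mapsto(u+\eta a\tanh v,\ v-\eta a\tanh u). \tag{8}$$

Suppose the two queries of Extra-MWU are made in consecutive rounds, with stakes $a_0$ and $a_1$. The linearization multiplies $u+iv$ by $1-i\eta a_1-\eta^2a_0a_1$, whose squared modulus is
$$1+\eta^2a_1(a_1-2a_0)+\eta^4a_0^2a_1^2.$$
This is below one for stakes $(1,1)$ and $\eta<1$. For stakes $(\frac12,1)$ it exceeds one at every step size. Thus extra-gradient itself becomes unstable once its two queries may see different matrices.

### 5.2 The first predictors

For $k=1,2,3$, the construction in Proposition 4.3 gives
$$h^t=g^{t-1},\qquad h^t=g^{t-2},\qquad h^t=-g^{t-1}+g^{t-2}+g^{t-3}.$$
On a sequence of period three, the last predictor has error $g^{t-2}-g^{t-1}$, which need not be small. However, the inner products of this error with $g^t$ sum to zero over a period, and this is all that convergence needs.

## 6 Conclusion

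The instability of optimism in periodic games is shared by all smooth one-query rules with finite-dimensional memory that learn the underlying game. Longer recall postpones the failure by exactly one period per stored payoff vector, and an adaptive rule with unbounded memory avoids it.

Theorem 3.1 concerns stability at a rest state. It does not cover randomized rules, nonperiodic schedules such as vanishing step sizes, or sequential moves within a round. It also gives no bound on the destabilizing period for a general rule. Finding such a bound, and finding the optimal dependence on $T$ in Theorem 3.3, remain open.

## References

- I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. NeurIPS, 2023.
- A. G. Babenko. An extremal problem for polynomials. *Mathematical Notes*, 1984.
- J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.
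- M. Berger, Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.
- H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
- C. Daskalakis, I. Panageas. Last-iterate convergence: zero-sum games and constrained min-max optimization. ITCS, 2019.
- L. Elsner. The generalized spectral-radius theorem: an analytic-geometric proof. *Linear Algebra Appl.*, 1995.
- Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng, X. Wang. On the last-iterate convergence in time-varying zero-sum games: extra gradient succeeds where optimism fails. NeurIPS, 2023.
- Y. Feng, P. Li, I. Panageas, X. Wang. Last-iterate convergence separation between extra-gradient and optimism in constrained periodic games. UAI, 2024.
- T. Fiez, R. Sim, S. Skoulakis, G. Piliouras, L. Ratliff. Online learning in periodic zero-sum games. NeurIPS, 2021.
- B. Francis, W. Wonham. The internal model principle of control theory. *Automatica*, 1976.
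- H. Hadiji, S. Sachs, C. Guzmán. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059, 2024.
- S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.
- Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos. Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium. COLT, 2021.
- J. Kivinen, M. Warmuth. Averaging expert predictions. EuroCOLT, 1999.
- P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar, G. Piliouras. Optimistic mirror descent in saddle-point problems: going the extra (gradient) mile. ICLR, 2019.
- A. Mokhtari, A. Ozdaglar, S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems. AISTATS, 2020.
- H. Radjavi, P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013a.
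- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013b.
- A. Soleymani, G. Farina, P. Jaillet, G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.
- V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.
- S. Toonsi, J. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium, except when they do. arXiv:2304.04282, 2023.
- S. Toonsi, J. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.
- C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. ICLR, 2021.

# Supplementary Material

## A Proof of Theorem 3.1

### A.1 The two standard facts

*Proof of Proposition 2.3.* Put $M=D\Phi(0)$, and let $E^c$ be the invariant complement of $E^u$. Choose norms and constants $1<\alpha<\beta$ such that $|Mv|\ge\beta|v|$ on $E^u$ and $|Mv|\le\alpha|v|$ on $E^c$. On $\mathbb R^d$ use $|v|=\max(|v^u|,|v^c|)$.

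Fix $\theta\in(0,1]$ and let $\mathcal K=\{v:|v^c|\le\theta|v^u|\}$. Take a closed ball $\mathcal B$ of radius $r$ on which $\Phi-M$ is $\lambda$-Lipschitz, where $\lambda>0$ satisfies $\alpha\theta+\lambda\le\theta(\beta-\lambda)$. Then $\beta-\lambda>1$. For $s,s'\in\mathcal B$ with $s-s'\in\mathcal K$, we obtain
$$\Phi(s)-\Phi(s')\in\mathcal K,\qquad |\Phi(s)-\Phi(s')|\ge(\beta-\lambda)|s-s'|.$$
Hence the closed set of points whose orbits stay in $\mathcal B$ meets each translate of $E^u$ at most once. It is null by Fubini's theorem.

For item 2, choose $\theta$ and then $r$ small enough that $\|\Psi(s)\|\ge c|s|$ on $\mathcal K\cap\mathcal B$, for some $c>0$. The orbit of a nonzero point of $\mathcal K\cap\mathcal B$ must leave $\mathcal B$, and it stays in $\mathcal K$ until then. Its last point before leaving has norm at least $r/(\|M\|+\lambda)$. This proves the claim, since $\mathcal K$ is a cone with nonempty interior. ∎

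*Proof of Proposition 2.4.* By Burnside's theorem, an irreducible unital algebra of complex matrices is the full matrix algebra. So the semigroup contains a basis $S_1,\dots,S_q$ of that algebra.

The numbers $\mathrm{tr}(SS_j)$ are linear coordinates of a matrix $S$. For $S$ in the semigroup they are bounded by the dimension, so the semigroup is bounded. The norm $|v|=\sup_S\|Sv\|$ has the required property. ∎

### A.2 The linear model

**Lemma A.1.**

1. We have $\mathcal U=(\mathcal U\cap\mathcal V_1)\oplus(\mathcal U\cap\mathcal V_2)$ and $F\mathcal U\subseteq\mathcal U$. Every $M(a)$ agrees with $F$ on $\mathcal U$.
2. For every sequence of stakes there is an $N$ such that the first $N$ outputs of (5) vanish if and only if $v_0\in\mathcal U$.
3. Under (L2), $M(\mathbf 1)^jE\delta\to0$ in $\bar{\mathcal V}$ for every $\delta\in Z$.

*Proof.* Each $O_t$ sends $\mathcal V_1$ and $\mathcal V_2$ into the payoff spaces of different players, so its kernel splits. Also $O_tF=O_{t+L}$. If $v_0\in\mathcal U$, induction shows that $v_t=F_{t-1}\cdots F_0v_0$ and that all outputs vanish, whatever the stakes. This proves item 1.

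Conversely, if all outputs vanish, the same formula for $v_t$ holds, and so $v_0\in\mathcal U$. The kernels of the first $N$ outputs form a decreasing sequence of subspaces, which stabilizes. This proves item 2.

For item 3, define
$$A^\delta=(I+\mathbf 1\delta_1^\top)A(I+\delta_2\mathbf 1^\top).$$
For small $\delta$, this game has value $0$ and the fully mixed equilibrium $z^*-\delta$. Its payoff vectors are
$$(I+\mathbf 1\delta_1^\top)A(y+\delta_2),\qquad -(I+\mathbf 1\delta_2^\top)A^\top(x+\delta_1).$$
Their differential at $(z,\delta)=(z^*,0)$ is $J(dz+d\delta)$.

Run the rules from $s^*$ in the game $A^{\tau\delta}$, and differentiate at $\tau=0$ for fixed $t$. By the chain rule, the derivative of the payoff vectors is the output $JC_tv_t$ of (5), with $v_0=E\delta$ and all stakes equal to $1$.

By (L2), and by (1) applied to $A^{\tau\delta}$, these payoff vectors have norm at most $C\varepsilon_t|\tau|$ for small $\tau$, where $C$ does not depend on $t$. Thus the outputs tend to zero. By item 2, the outputs of rounds $jL,\dots,jL+N-1$ are a fixed injective linear function of the class of $v_{jL}$ modulo $\mathcal U$. That class therefore tends to zero. ∎

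By item 1, all $M(a)$ act on $\bar{\mathcal V}$, and this space still splits between the players. The projection $\Pi$ is a polynomial in $F$, so it preserves the two summands. The map $H_tO_t$ exchanges them. Hence
$$\mathrm{tr}\,K_t=0. \tag{9}$$

### A.3 Proof of Proposition 4.1

We work in $\bar{\mathcal V}$, with $Z$ also complexified. Suppose the system is inert.

Let $X$ be the smallest subspace that contains $EZ$ and is invariant under all $M(a)$. It is invariant under $F$, under $\Pi$, and under $H_tO_t=M(e_t)-F$. Put $Y=\Pi X$. Since $FE=E$, we have $\Pi E=E$ and $EZ\subseteq Y$. Since $O_0E=J$ is nonzero on $Z$, we have $Y\ne0$.

The maps $(F-I)\Pi$ and $K_t$ preserve $Y$, and they are strictly triangular with respect to a common flag. Consider the first member of the flag that contains $Y$. All their images of $Y$ lie in the preceding member, so these images span a proper subspace of $Y$. Choose a nonzero functional $\ell_0$ on $Y$ that vanishes on this subspace, and put $\ell=\ell_0\Pi$ on $X$. Then $\ell\ne0$ and $\ell F=\ell$.

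For $\delta\in Z$, the vector $H_tJ\delta=H_tO_tE\delta$ lies in $X$, and
$$\ell(H_tJ\delta)=\ell_0(K_tE\delta)=0.$$
Unrolling (5) from any representative $v_0$ of a class in $X$ gives
$$M(a)v_0=Fv_0+\sum_{t<L}a_tH_tJ(C_tv_t),\qquad C_tv_t\in Z.$$
Therefore $\ell M(a)=\ell$ on $X$, for every $a$.

By Lemma A.1(3),
$$\ell(E\delta)=\lim_{j\to\infty}\ell\big(M(\mathbf 1)^jE\delta\big)=0.$$
So $\ell$ vanishes on the image of $EZ$ under every product of the maps $M(a)$. These images span $X$, which contradicts $\ell\ne0$. ∎

### A.4 Proof of Proposition 4.2

Let $\mathcal S$ be the semigroup generated by $I$ and the maps $M(a)$, $a\in\Lambda^L$. The map $M(a)$ is affine in each coordinate of $a$, and $[0,1]$ lies in the convex hull of $\Lambda$. Hence $F$ and $F+H_tO_t$ are convex combinations of generators.

Take a maximal chain of $\mathcal S$-invariant subspaces of $\bar{\mathcal V}$, and let $W$ be any of its successive quotients. By Proposition 2.4, $W$ has a norm in which $\mathcal S$ is nonexpansive. The maps $F$ and $F+H_tO_t$ are then nonexpansive as well.

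Since $\Pi$ is a polynomial in $F$, it preserves the chain. On $W$ it induces the spectral projection of $F$ for the eigenvalue $1$. The powers of $F$ are bounded on $W$, so on this space
$$(F-I)\Pi=0,\qquad \Pi=\lim_{q\to\infty}\frac1q\sum_{j<q}F^j.$$
Thus $\Pi$ is nonexpansive on $W$, and so is $\Pi(F+H_tO_t)\Pi=\Pi+K_t$.

An eigenvector of $K_t$ with eigenvalue $\mu\ne0$ lies in the range of $\Pi$. Therefore every eigenvalue of $K_t$ on $W$ satisfies $|1+\mu|\le1$, that is,
$$\mathrm{Re}\,\mu\le-\tfrac12|\mu|^2. \tag{10}$$
Summing over all eigenvalues on all quotients and using (9), we find that every $\mu$ is zero.

So $K_t$ is nilpotent on $W$, and
$$(\Pi+K_t)^q=\Pi+\sum_{j\ge1}\binom qjK_t^j$$
is a polynomial in $q\ge1$. This polynomial is bounded, which forces $K_t=0$ on $W$.

We have shown that $(F-I)\Pi$ and all $K_t$ vanish on every successive quotient. They are therefore strictly upper triangular in a basis adapted to the chain. ∎

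### A.5 Completing the proof

By Propositions 4.1 and 4.2, for either choice of $\Lambda$ some finite product of the maps $M(a)$ has an eigenvalue of modulus greater than one. Repeat its stakes, with a period $T$ that is a multiple of $L$. When $\Lambda=\{0,1\}$, replace each zero by a small $\kappa>0$. By continuity, the product still has such an eigenvalue.

Let $M$ be this product on $\mathcal V$, and let $\Phi$ be the nonlinear $T$-round map. The subspace $\mathbb R^d\times\{0\}$ is invariant under $M$. On it $M$ equals $D\Phi(s^*)$, and on the quotient by it $M$ is the identity. This proves item 1.

Proposition 2.3(1) gives the first assertion of item 3. If $s^t\to s^*$, then some $s^{jT}$ lies in the null set of that proposition. Taking the countable union of its preimages gives the second assertion.

For item 2, take $N$ from Lemma A.1(2), and let $\Psi(s)=(Jz^0,\dots,Jz^{N-1})$ along the trajectory from $s$. The kernel of $D\Psi(s^*)$ on $E^u$ is $E^u\cap\mathcal U$. This subspace is invariant under $M$, and on it $M=M(\mathbf 1)^{T/L}$ by Lemma A.1(1).

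If this subspace were nonzero, the time-independent game would also have an unstable eigenvalue at $s^*$. By Proposition 2.3(1), that contradicts (L1). So $D\Psi(s^*)$ is injective on $E^u$, and item 2 follows from Proposition 2.3(2) and (1).

Finally, suppose $L=1$ and $D^{k+1}=D^k$. Then $\Pi=F^k$ and $(F-I)\Pi=0$. The stakes $(1,0,\dots,0)$ of period $k+1$ give the product
$$F^k(F+H_0O_0)=\Pi+\Pi H_0O_0,$$
which has the same nonzero eigenvalues as $\Pi+K_0$. If they all had modulus at most one, then (10) would hold, and (9) would make $K_0$ nilpotent. The system would be inert, contrary to Proposition 4.1. So this product is unstable, and the preceding argument applies to it. ∎

## B Proof of Theorem 3.2

### B.1 Proof of Proposition 4.3

For $k=1$ take $c_1=1$. For $k\ge2$ put $\theta=2\pi/(k+1)$ and $\beta=2\pi/k$, so that $0<\theta<\beta\le\pi$. We divide out a double zero, a classical device in extremal problems for trigonometric polynomials (compare Babenko, 1984). Define
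$$Q(\omega)=\frac{\big(1-\cos((k+1)\omega)\big)(\cos\beta-\cos\omega)}{(\cos\omega-\cos\theta)^2}.$$
The first factor of the numerator is a polynomial of degree $k+1$ in $\cos\omega$, with a double zero at $\cos\theta$. So $Q$ is a cosine polynomial of degree $k$.

Its constant term $q_0$ is its average over the $k+1$ points $j\theta$ modulo $2\pi$. It vanishes at all of these points except $\pm\theta$, where
$$Q(\pm\theta)=\frac{(k+1)^2(\cos\beta-\cos\theta)}{2\sin^2\theta}<0.$$
Hence $q_0<0$, and $R=1+Q/|q_0|$ has no constant term.

We have $Q(0)=0$, and $Q\ge0$ on $[\beta,2\pi-\beta]$. Modulo $2\pi$, every point $2\pi j/T$ with $T\le k$ is either $0$ or lies in this interval. ∎

### B.2 Proof of Proposition 4.4

Here $|\cdot|$ is the Euclidean norm, and all implied constants depend only on $k$.

**A quadratic inequality.** By Proposition 4.3, the compact set $\{R\le7/8\}$ contains no zero of $1-e^{iT\omega}$ with $T\le k$. So there is $\Gamma>0$ such that
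$$R(\omega)+\Gamma|1-e^{iT\omega}|^2\ge\tfrac78\qquad\text{for all }\omega\text{ and all }T\le k.$$
By Parseval's identity, every finitely supported sequence of real vectors $(u_t)_{t\in\mathbb Z}$ satisfies
$$\sum_t\sum_{j=1}^kc_j\langle u_t,u_{t-j}\rangle\ge\frac78\sum_t|u_t|^2-\Gamma\sum_t|u_t-u_{t-T}|^2. \tag{11}$$

**Local coordinates.** For a distribution $p$, put $D_pg=\big(\sqrt{p_i}\,(g_i-\langle p,g\rangle)\big)_i$. Then $\langle D_pg,D_pg'\rangle=\mathrm{Cov}_p(g,g')$ and $|D_pg|\le\|g\|_\infty$.

If $q\propto pe^b$ with $\|b\|_\infty\le1$, then
$$|D_qg-D_pg|=O(\|b\|_\infty)\,|D_pg|. \tag{12}$$
To see this, subtract a constant from $g$ so that $\langle p,g\rangle=0$. Then
$$D_qg-D_pg=(\sqrt q-\sqrt p)\,g-\sqrt q\,\langle q-p,g\rangle.$$
Now (12) follows from $q_i/p_i=1+O(\|b\|_\infty)$ and $\sum_ip_i|g_i|\le|D_pg|$.

Put $u_t=D_{\hat x^t}g^t$, with $u_t=0$ for $t<0$. Then $|u_t|\le1$ and $U_N=\sum_{t<N}|u_t|^2$. By (12), if $q\propto\hat x^te^b$ with $\|b\|_\infty=O(\eta)$, then
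$$D_qg^s=u_s+O(\eta|u_s|)\qquad\text{whenever }|s-t|\le2k. \tag{13}$$

Along a path $q_\tau\propto pe^{\tau b}$ we have $\frac d{d\tau}\langle q_\tau,g\rangle=\mathrm{Cov}_{q_\tau}(g,b)$. Integrating this identity and using (13) gives three estimates:
$$\ln\langle\hat x^t,e^{\eta g^t}\rangle=\eta\langle\hat x^t,g^t\rangle+\big(\tfrac12+O(\eta)\big)\eta^2|u_t|^2, \tag{14}$$
$$\langle x^t-\hat x^t,g^t\rangle=\eta\sum_{j=1}^kc_j\langle u_t,u_{t-j}\rangle+O(\eta^2)\sum_{j=1}^k|u_t||u_{t-j}|, \tag{15}$$
$$\|x^t-x^{t-T}\|_1=O(\eta)\sum_{j=1}^{2k}|u_{t-j}|\qquad(t\ge T). \tag{16}$$
For (14) and (15), the path starts at $\hat x^t$, with $b=\eta g^t$ and $b=\eta h^t$ respectively. For (16), it starts at $x^{t-T}$ with
$$b=\eta\Big(\sum_{s=t-T}^{t-1}g^s+h^t-h^{t-T}\Big),$$
and we test against all $g$ with $\|g\|_\infty\le1$. Squaring and summing (16) proves (7).

**The regret bound.** The definition of $\hat x^t$ gives
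$$\mathrm{KL}(p,\hat x^{t+1})-\mathrm{KL}(p,\hat x^t)=\ln\langle\hat x^t,e^{\eta g^t}\rangle-\eta\langle p,g^t\rangle.$$
Summing this identity and using (14) and (15), we obtain
$$\eta\,\mathrm{Reg}_N(p)+\mathrm{KL}(p,\hat x^N)=\mathrm{KL}(p,x^0)+\big(\tfrac12+O(\eta)\big)\eta^2U_N-\eta^2\sum_{t<N}\sum_{j=1}^kc_j\langle u_t,u_{t-j}\rangle.$$

Apply (11) to the sequence $u_t$ truncated to $0\le t<N$. In the last sum of (11), the terms with $t<T$ or $t\ge N$ contribute at most $2T$. For the other terms, (13) gives
$$u_t-u_{t-T}=D_{\hat x^t}(g^t-g^{t-T})+O(\eta|u_{t-T}|),$$
and hence
$$|u_t-u_{t-T}|^2\le2\|g^t-g^{t-T}\|_\infty^2+O(\eta^2)|u_{t-T}|^2.$$
The resulting coefficient of $\eta^2U_N$ is $\frac12-\frac78+O(\eta)$, which is at most $-\frac13$ for small $\eta$. This proves (6). ∎

### B.3 Convergence for periods up to $k$

By periodicity, $\|g_1^t-g_1^{t-T}\|_\infty\le\|y^t-y^{t-T}\|_1$, and symmetrically for player 2. Add (6) for the two players at a fully mixed common equilibrium $z^*$, and use (2) and (7). If $\eta\le\eta'$ and $2\Gamma C\eta^2\le1/12$, we obtain
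$$\mathrm{KL}(z^*,\hat z^N)+\frac{\eta^2}4(U_{1,N}+U_{2,N})\le \mathrm{KL}(z^*,z^0)+4\Gamma k\eta^2.$$
Thus both $U_{i,N}$ are bounded. By (6) and (7), both regrets are bounded above.

The same inequality keeps $\hat z^t$ away from the boundary. Since the variances tend to zero, the difference between the largest and smallest entries of $g_i^t$ tends to zero. It follows that
$$z^t-\hat z^t\to0,\qquad \hat z^{t+1}-\hat z^t\to0,\qquad \mathrm{Gap}_{A_t}(z^t)\to0.$$
Considering $T$ consecutive rounds, we see that every limit point is a fully mixed common equilibrium.

Let $z'$ and $z''$ be two limit points. Both $A_t^\top x'$ and $A_t^\top x''$ equal the value of $A_t$ times $\mathbf 1$. So $\langle x'-x'',g_1^t\rangle=0$ for all $t$, and $\langle x'-x'',\ln\hat x^t\rangle$ is constant in $t$. Passing to the two limits gives
$$\langle x'-x'',\ln x'-\ln x''\rangle=0,$$
and therefore $x'=x''$. In the same way $y'=y''$. ∎

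### B.4 Divergence at period $k+1$

Let $A_t$ be the Matching Pennies matrix of Section 5.1 when $k+1$ divides $t$, and let $A_t=0$ otherwise. The uniform pair $z^*$ is the only common equilibrium.

At each multiple of $k+1$, the last $k$ payoff vectors are zero, so both predictions are zero. The strategies at these times therefore follow (8) with $a=1$. This is plain multiplicative weights, whose divergence is due to Bailey and Piliouras (2018). We include the short argument.

The function $\mathrm{KL}(z^*,z)=\ln\cosh u+\ln\cosh v$ is strictly convex in $(u,v)$, and the step (8) is orthogonal to its gradient. So it increases strictly at every point other than the origin. By continuity, the increase is bounded below by a positive constant on each compact set $\{c\le\mathrm{KL}\le c'\}$ with $c>0$. Hence the KL-divergence tends to infinity. ∎

## C Proof of Theorem 3.3

All norms in this appendix are Euclidean.

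**The predictor.** We use the averaging argument of Kivinen and Warmuth (1999). For $\|g\|\le1$, the function $h\mapsto\exp(-\|g-h\|^2/8)$ is concave on the unit ball.

Let $w_t$ be the sum of the unnormalized weights in round $t$, so that $w_0=1$. Jensen's inequality gives $\exp(-\|g^t-h^t\|^2/8)\ge w_{t+1}/w_t$. Bounding $w_N$ below by the weight of lag $T$ yields
$$V_N\le8\ln\big(T(T+1)\big)+\sum_{t<N}\|g^t-g^{t-T}\|^2. \tag{17}$$

**One player.** Put $d_t=\|\hat x^{t+1}-x^t\|^2+\|x^t-\hat x^t\|^2$. The optimality conditions for the two projections give
$$2\eta_t\langle g^t,p-\hat x^{t+1}\rangle\le\|p-\hat x^t\|^2-\|p-\hat x^{t+1}\|^2-\|\hat x^{t+1}-\hat x^t\|^2,$$
$$2\eta_t\langle h^t,\hat x^{t+1}-x^t\rangle\le\|\hat x^{t+1}-\hat x^t\|^2-d_t.$$
Since projection is nonexpansive, $\|\hat x^{t+1}-x^t\|\le\eta_t\|g^t-h^t\|$. Combining these three inequalities,
$$\langle g^t,p-x^t\rangle\le\frac{\|p-\hat x^t\|^2-\|p-\hat x^{t+1}\|^2-d_t}{2\eta_t}+\eta_t\|g^t-h^t\|^2. \tag{18}$$

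The simplex has squared diameter at most $2$, and $\eta_t$ is nonincreasing. Also $V_{t+1}\le V_t+4$, so $\sum_{t<N}\eta_t(V_{t+1}-V_t)\le2\sqrt{V_N}$. Summing (18) therefore gives
$$\mathrm{Reg}_N(p)+S_N\le3\sqrt{4+V_N},\qquad\text{where } S_N=\sum_{t<N}\frac{d_t}{2\eta_t}\ge\sum_{t<N}d_t. \tag{19}$$
Since $V_N\le4N$, this proves the bound against arbitrary payoff vectors.

**Self-play.** Let $W=\max_i\sqrt{4+V_{i,N}}$. By (2) and (19), $S_{1,N}+S_{2,N}\le6W$.

Join $y^{t-T}$ to $y^t$ by the $2T$ segments $y^s\to\hat y^{s+1}\to y^{s+1}$. By periodicity and the Cauchy–Schwarz inequality,
$$\sum_{T\le t<N}\|g_1^t-g_1^{t-T}\|^2\le\sum_{T\le t<N}\|y^t-y^{t-T}\|^2\le2T^2S_{2,N}\le12T^2W.$$
The same bound holds for player 2. The terms with $t<T$ in (17) contribute at most $T$, so
$$W^2\le4+T+8\ln\big(T(T+1)\big)+12T^2W\le11T^2+12T^2W.$$
Hence $W\le13T^2$. By (19), each regret is at most $39T^2$.

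**The gap.** Put $\gamma_t=\max_p\langle g^t,p-x^t\rangle$. The projection defining $\hat x^{t+1}$ gives
$$\gamma_t\le\frac{\sqrt2\,\|\hat x^{t+1}-\hat x^t\|}{\eta_t}+\|\hat x^{t+1}-x^t\|\le\frac{5\sqrt{d_t}}{2\eta_t}.$$
Since $\mathrm{Gap}_{A_t}(z^t)=\gamma_{1,t}+\gamma_{2,t}$, we obtain
$$\sum_{t<N}\mathrm{Gap}_{A_t}(z^t)^2\le25W(S_{1,N}+S_{2,N})\le150W^2=O(T^4).$$

**Convergence.** Both $d_{i,t}$ and the gaps tend to zero. As in Appendix B.3, every limit point of $\hat z^t$ is therefore a common equilibrium. Fix such a limit point $z^*$, and put
$$\mathcal E_t=\frac{\|x^*-\hat x^t\|^2}{2\eta_{1,t}}+\frac{\|y^*-\hat y^t\|^2}{2\eta_{2,t}}.$$
Add (18) for the two players at $z^*$. The left side is nonnegative, so
$$\mathcal E_{t+1}\le\mathcal E_t+\sum_{i=1}^2\Big(\frac1{\eta_{i,t+1}}-\frac1{\eta_{i,t}}+\eta_{i,t}\|g_i^t-h_i^t\|^2\Big).$$
The added terms are nonnegative and summable, so $\mathcal E_t$ converges. The step sizes are bounded below, so $\mathcal E_t$ tends to zero along a subsequence. Thus $\mathcal E_t\to0$ and $z^t\to z^*$. ∎
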